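\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lie}{Lie}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Complete controllability of non-parallel scallops in a coupled resistive-force model}
\author{Claude}
\date{Autonomous unpublished manuscript}

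\begin{abstract}
A scallop, made of two links and one hinge, cannot swim on its own in an inertialess fluid. Zoppello, Morandotti, and Bloomfield-Gad\^elha showed that two scallops coupled through a resistive-force model can achieve a non-zero net displacement. We determine all the configurations that their pair can reach, for every interaction strength $0<\lambda<1$ and all drag coefficients $0<C_\parallel<C_\perp$. If the axes of the scallops are parallel, no stroke produces net motion. Otherwise the two hinges control all eight position, orientation, and shape variables, the only restriction being that the axes never pass through parallelism. We extend the model and the result to any number of scallops, assuming that the coupling matrix is positive definite, that it depends analytically on the barycentres, and that every pair interacts. For three or more scallops, any two configurations that can be straightened, and whose axes are not all parallel, can be joined. For the original pair we also compute the leading-order displacement of every small stroke, and we maximize its longitudinal component among strokes of given amplitude and winding number at most one.
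\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In a fluid without inertia, a swimmer that retraces its sequence of shapes also retraces its path. This is Purcell's scallop theorem \cite{Purcell}, and it prevents a planar swimmer with two links and one hinge from advancing. Many ways around it are known \cite{Lauga}. One is to enrich the swimmer: two links become controllable if the joint has a second degree of freedom \cite{MMSZ}, or if the links can change length \cite{GMZ}. Another is to place several reciprocal swimmers near one another. Lauga and Bartolo \cite{LB} and Alexander and Yeomans \cite{AY} showed that dumb-bells which cannot swim alone do move collectively.

Geometric Control Theory asks which configurations can be reached in this way. The closest earlier work is that of Zoppello, Morandotti, and Bloomfield-Gad\^elha \cite{ZMB}, who coupled two scallops through the interaction law of Man, Koens, and Lauga \cite{MKL}. They proved that the equations of motion can be solved for the velocities when the interaction parameter $\lambda$ is small. By computing the first Lie bracket of the control fields, they obtained a non-zero net displacement, which in their family of initial data is largest at phase difference $\pi/2$. Two fields and one bracket account for three of the eight dimensions of the state space, so this leaves the reachable sets undetermined. Later studies treat three-link swimmers, which can already swim alone, in pairs \cite{AZN} or near a wall \cite{wall}. Interacting particles driven by external forces are considered in \cite{WIGM}. We are not aware of an earlier proof that planar scallops can be steered to independently prescribed positions and orientations by their hinges alone.

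In this work we give such a proof for the model of \cite{ZMB} and for its extension to $N\geq2$ scallops. We assume that $0<C_\parallel<C_\perp$, that the coupling matrix is positive definite and analytic in the barycentres, and that every pair interacts. We consider configurations that can be straightened; for the pair of \cite{ZMB} these are all configurations, because Theorem~\ref{thm:inv} extends invertibility to every $\lambda<1$. Our main result, Theorem~\ref{thm:main}, states that the $N$ control fields generate all $4N$ directions exactly when the axes of the scallops are not all parallel. The non-parallel configurations form one reachable set if $N\geq3$, and two if $N=2$. At parallel configurations the scallop theorem persists for every stroke, reciprocal or not. For the pair of \cite{ZMB}, Theorem~\ref{thm:opt} replaces the optimization over a phase by a leading-order optimization over all strokes of given amplitude and winding number at most one. Theorem~\ref{thm:phase} gives the leading-order displacement of the harmonic strokes simulated in \cite{ZMB}.

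\section{The model}\label{sec:model}
Consider $N\geq2$ scallops in the plane, each with two links of length $L$ and thickness $a$. As in \cite{ZMB}, the $i$-th scallop has its hinge at $\bx_i\in\R^2$, its first link at an angle $\theta_i$ with the $x$-axis, and opening angle $\sigma_i\in(0,2\pi)$. We use instead the \emph{bending} $\beta_i$ and the angle $\psi_i$ of the \emph{axis}, the line through the two tips:
\[
\beta_i\coloneqq\frac{\pi-\sigma_i}{2}\in\Big(-\frac\pi2,\frac\pi2\Big),\qquad \psi_i\coloneqq\theta_i-\beta_i\in\R/2\pi\mathbb{Z}.
\]
Let $\bt_i\coloneqq(\cos\psi_i,\sin\psi_i)^\top$, $\bn_i\coloneqq\bt_i^\perp$, $c_i\coloneqq\cos\beta_i$, and $s_i\coloneqq\sin\beta_i$, where $\perp$ is the counter-clockwise rotation by $\pi/2$. We choose units in which $L=1$ and the perpendicular drag coefficient is $C_\perp=1$, and we set $k\coloneqq C_\parallel/C_\perp$. The directions of the links and the barycentre are
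\[
\be_i^\pm=\pm c_i\bt_i+s_i\bn_i,\qquad \by_i=\bx_i+\tfrac12s_i\bn_i .
\]
The velocity at distance $r\in[0,1]$ from the hinge and the operator of Resistive Force Theory \cite{GH} are
\[
\bv_i^\pm(r)=\dot\bx_i+r(\dot\psi_i\pm\dot\beta_i)(\be_i^\pm)^\perp,\qquad
\bJ_i^\pm=\mathbf{I}+(k-1)\,\be_i^\pm\otimes\be_i^\pm .
\]

The interaction is described by a symmetric matrix $\Lambda=(\lambda_{ij})$ with $\lambda_{ii}=1$. For nearly parallel filaments at distance $h_{ij}$, with $a\ll h_{ij}\ll L$, the law of \cite{MKL} gives
\begin{equation}\label{loglaw}
\lambda_{ij}=\frac{\ln(h_{ij}/L)}{\ln(a/L)} .
\end{equation}
Superposing the pair interactions, we define the force densities $\mathbf{f}_i^\pm$ by $\bJ_i^\pm\bv_i^\pm=-\sum_j\lambda_{ij}\mathbf{f}_j^\pm$, that is,
\begin{equation}\label{force}
\mathbf{f}_i^\pm(r)=-\sum_{j=1}^NK_{ij}\,\bJ_j^\pm\bv_j^\pm(r),\qquad K\coloneqq\Lambda^{-1}.
\end{equation}
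For $N=2$ and constant $\lambda_{12}=\lambda\in(0,1)$, we have $K_{11}=K_{22}=1/(1-\lambda^2)$ and $K_{12}=-\lambda K_{11}$, and \eqref{force} is exactly the model of \cite{ZMB}. We call this case the \emph{standard pair}. Our standing assumption is the following.
\begin{itemize}
\item[(H)] We have $0<k<1$. The matrix $\Lambda$ is a real analytic function of $\by=(\by_1,\dots,\by_N)$ on a connected open set $\cD\subset\R^{2N}$. At each point of $\cD$ it is positive definite, and $K_{ij}\neq0$ for all $i\neq j$.
\end{itemize}
For constant $\Lambda$ we take $\cD=\R^{2N}$. The standard pair satisfies (H) for all $\lambda,k\in(0,1)$. Further examples are given in Section~\ref{sec:par}.

\section{The equations of motion}\label{sec:eq}

\subsection{Balance of forces and torques}
Consider one scallop and drop its index. Put $P\coloneqq kc^2+s^2$ and $Q\coloneqq ks^2+c^2$. In the basis $(\bt,\bn)$,
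\[
\bJ^\pm=\begin{pmatrix}P&\pm(k-1)cs\\ \pm(k-1)cs&Q\end{pmatrix},\qquad (\be^\pm)^\perp=-s\bt\pm c\bn .
\]
Let $\bG^\pm\coloneqq\int_0^1\bJ^\pm\bv^\pm\,\de r=\bJ^\pm\dot\bx+\frac12(\dot\psi\pm\dot\beta)(\be^\pm)^\perp$. Writing $\dot\bx=U\bt+U'\bn$, we find
\begin{align*}
\bG^++\bG^-&=(2PU-s\dot\psi)\,\bt+(2QU'+c\dot\beta)\,\bn,\\
\bG^+-\bG^-&=\big(2(k-1)csU'-s\dot\beta\big)\,\bt+\big(2(k-1)csU+c\dot\psi\big)\,\bn .
\end{align*}
The total force on the $i$-th scallop is $-\sum_jK_{ij}(\bG_j^++\bG_j^-)$. Since $K$ is invertible, all these forces vanish if and only if $\bG_j^++\bG_j^-=\mathbf{0}$ for each $j$, that is,
\begin{equation}\label{hinge}
\dot\bx_j=\frac{s_j}{2P_j}\dot\psi_j\,\bt_j-\frac{c_j}{2Q_j}\dot\beta_j\,\bn_j .
\end{equation}
In that case
\begin{equation}\label{G}
\bG_j^+=-\bG_j^-=\frac k2\Big(\frac{c_j}{P_j}\dot\psi_j\,\bn_j-\frac{s_j}{Q_j}\dot\beta_j\,\bt_j\Big).
\end{equation}

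Next, $\int_0^1r\bJ^\pm\bv^\pm\,\de r=\frac12\bG^\pm+\frac1{12}(\dot\psi\pm\dot\beta)(\be^\pm)^\perp$. Hence, under \eqref{hinge}, the torque on the $i$-th scallop about its hinge is
\[
-\sum_jK_{ij}\Big[c_i\,\bt_i\times\bG_j^++\frac1{12}\sum_\pm(\dot\psi_j\pm\dot\beta_j)\cos\big(\psi_j-\psi_i\pm(\beta_j-\beta_i)\big)\Big].
\]
We insert \eqref{G} and use $\bt_i\times\bt_j=\sin(\psi_j-\psi_i)$ and $\bt_i\times\bn_j=\cos(\psi_j-\psi_i)$. The torque balance becomes
\begin{equation}\label{torque}
\sum_jS_{ij}A_{ij}\dot\psi_j=\sum_jW_{ij}B_{ij}\dot\beta_j,\qquad i=1,\dots,N,
\end{equation}
where
\begin{equation}\label{SWAB}
\begin{aligned}
S_{ij}&\coloneqq K_{ij}\cos(\psi_j-\psi_i),&\qquad A_{ij}&\coloneqq\cos(\beta_j-\beta_i)+3k\,c_ic_j/P_j,\\
W_{ij}&\coloneqq K_{ij}\sin(\psi_j-\psi_i),& B_{ij}&\coloneqq\sin(\beta_j-\beta_i)+3k\,c_is_j/Q_j.
\end{aligned}
\end{equation}
The matrix $S$ is symmetric and $W$ is antisymmetric. Equations \eqref{hinge} and \eqref{torque} are equivalent to the full balance of forces and torques. Thus the $3N\times3N$ resistance matrix is invertible if and only if the entrywise product $S\circ A$ is. We call a configuration \emph{straight} if $\beta=0$.

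\begin{theorem}[Invertibility]\label{thm:inv}
Assume \textup{(H)}. The resistance matrix is invertible at every straight configuration with $\by\in\cD$. If $N=2$, it is invertible at every configuration with $\by\in\cD$.
\end{theorem}

\begin{proof}
For $v\in\R^N$ let $v'_i=v_i\cos\psi_i$ and $v''_i=v_i\sin\psi_i$. Then $v\cdot Sv=v'\cdot Kv'+v''\cdot Kv''$, so $S$ is positive definite. At $\beta=0$ we have $S\circ A=4S$.

For $N=2$ we write, here and below,
\[
\lambda\coloneqq\lambda_{12},\qquad\delta\coloneqq\psi_2-\psi_1,\qquad\mu\coloneqq\lambda\cos\delta\in(-1,1).
\]
Then $\det(S\circ A)=K_{11}^2(A_{11}A_{22}-\mu^2A_{12}A_{21})$. With $\alpha_j\coloneqq1+3k/P_j$ we have $A_{ij}=\alpha_jc_ic_j+s_is_j$, and therefore
\[
A_{11}A_{22}-A_{12}A_{21}=c_1^2c_2^2\,\alpha_1\alpha_2\,(\tan\beta_2-\tan\beta_1)\Big(\frac{\tan\beta_2}{\alpha_2}-\frac{\tan\beta_1}{\alpha_1}\Big).
\]
Since $k<1$, the coefficient $\alpha_j$ is a decreasing function of $|\beta_j|$. So $\tan\beta_j/\alpha_j$ is an odd increasing function of $\beta_j$, and the right-hand side is non-negative. It follows that $\det(S\circ A)\geq K_{11}^2(1-\mu^2)A_{11}A_{22}>0$.
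\end{proof}

\subsection{The control system}
We remove the last term of \eqref{hinge} by introducing the \emph{centre}
\begin{equation}\label{centre}
\bz_i\coloneqq\bx_i+w(\beta_i)\bn_i,\qquad w(b)\coloneqq\int_0^b\frac{\cos b'\,\de b'}{2(k\sin^2b'+\cos^2b')}=\frac b2+O(b^3).
\end{equation}
Notice that $\bz_i=\by_i+O(|\beta_i|^3)$. In the coordinates $(\beta,\psi,\bz)$, with controls $u=\dot\beta\in\R^N$, the equations of motion read
\begin{equation}\label{system}
\dot\beta=u,\qquad\dot\psi=Fu,\qquad\dot\bz_i=\rho(\beta_i)\,(Fu)_i\,\bt_i,
\end{equation}
where $F\coloneqq(S\circ A)^{-1}(W\circ B)$ and $\rho(\beta_i)\coloneqq s_i/(2P_i)-w(\beta_i)$. The function $\rho$ is odd, and
\[
\rho_0\coloneqq\rho'(0)=\frac{1-k}{2k}>0 .
\]
Writing $\partial_j\coloneqq\partial/\partial\beta_j$, the control fields are
\begin{equation}\label{fields}
X_j=\partial_j+V_j,\qquad V_j\coloneqq\sum_iF_{ij}\big(\partial_{\psi_i}+\rho(\beta_i)\,\bt_i\cdot\partial_{\bz_i}\big).
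\end{equation}
They are analytic on the open set where $\by\in\cD$ and $S\circ A$ is invertible. The \emph{orbit} of a point is the set of points that can be reached from it, within this open set, by piecewise constant controls. Since there is no drift, the orbits form a partition.

Let $\Sigma\coloneqq\{\beta=0,\ \bz\in\cD\}$. Our state space $\cM$ is the set of configurations that \emph{can be straightened}, that is, the union of the orbits that meet $\Sigma$. The constant control $u=-\beta(0)$ straightens all points near $\Sigma$, and flows are local diffeomorphisms, so $\cM$ is an open neighbourhood of $\Sigma$. For constant $\Lambda$, compactness in $\psi$ shows that $\cM\supset\{|\beta|<\beta_0\}$ for some $\beta_0>0$. For the standard pair, Theorem~\ref{thm:inv} shows that $\cM$ is the whole eight-dimensional configuration space.

\section{Breaking of symmetry and controllability}\label{sec:control}
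Denote the set of \emph{parallel} configurations by
\[
\cP\coloneqq\{\sin(\psi_j-\psi_i)=0\text{ for all }i,j\}.
\]
Let $\Lie_p$ be the span at $p$ of $X_1,\dots,X_N$ and of all their iterated Lie brackets.

\begin{theorem}[Controllability]\label{thm:main}
Let $N\geq2$ and assume \textup{(H)}.
\begin{enumerate}
\item[(i)] Along a trajectory that meets $\cP$, all the angles $\psi_i$ and centres $\bz_i$ are constant. In particular, every closed stroke restores the entire configuration.
\item[(ii)] At every $p\in\cM\setminus\cP$ we have $\dim\Lie_p=4N$. Any two points of a connected open set $\mathcal{U}\subset\cM\setminus\cP$ can be joined, in any prescribed positive time, by a trajectory contained in $\mathcal{U}$.
\item[(iii)] If $N\geq3$, the set $\cM\setminus\cP$ is a single orbit. If $N=2$, it consists of two orbits, distinguished by the sign of $\sin(\psi_2-\psi_1)$.
\end{enumerate}
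\end{theorem}

We use two classical results \cite[Chapter~5]{AS}. The Chow--Rashevskii theorem states that a family of smooth vector fields on a connected manifold has a single orbit if $\Lie_p$ is the whole tangent space at every $p$. The orbit theorem for analytic fields \cite{Nagano} states that every orbit is a connected immersed submanifold whose tangent space at each of its points $p$ is $\Lie_p$. In particular, $\dim\Lie_p$ is constant on orbits. This way of propagating the rank is standard in the study of swimmers, see for instance \cite{robots}.

The map $\beta$ is a submersion on each orbit. Hence the orbits cut $\Sigma$ in immersed submanifolds, with tangent spaces
\[
\cL_p\coloneqq\Lie_p\cap\,T_p\Sigma,\qquad\text{and}\qquad\dim\Lie_p=N+\dim\cL_p .
\]
If two vector fields on an open subset of $\Sigma$ take values in $\cL$, they are tangent to these submanifolds, and so their bracket also takes values in $\cL$.

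We begin with the brackets of length two and three. Set $T\coloneqq S^{-1}$ and $\nu\coloneqq1+3k$. For fixed $K$, the matrix $A$ is even in $\beta$ and $B$ is odd, with $B_{ij}=\nu\beta_j-\beta_i+O(|\beta|^3)$. Thus $F$ is odd in $\beta$, and
\begin{equation}\label{Flin}
F_{ij}=\frac14\sum_lT_{il}W_{lj}(\nu\beta_j-\beta_l)+O(|\beta|^3).
\end{equation}
Since $\by=\bz+O(|\beta|^3)$, replacing $K(\by)$ with $K(\bz)$ changes the fields by $O(|\beta|^4)$. This does not affect the values on $\Sigma$ of brackets of length at most four, so we compute those with $K=K(\bz)$.

Let $R_{ij}\coloneqq[X_i,X_j]=\partial_iV_j-\partial_jV_i+[V_i,V_j]$. The fields $V_j$ vanish on $\Sigma$ and have no $\beta$-component, so $[V_i,V_j]=O(|\beta|^2)$. Their $\bz$-components are $O(|\beta|^2)$ as well. Denoting the standard basis of $\R^N$ by $\one_1,\dots,\one_N$, we obtain on $\Sigma$
\begin{align}
R_{ij}&=-\tfrac14W_{ij}\,\big(T(\one_i+\one_j)\big)\cdot\partial_\psi,\label{second}\\
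[X_l,R_{ij}]&=\partial_l(\partial_iV_j-\partial_jV_i).\label{third}
\end{align}

\subsection{Rotations}

\begin{lemma}\label{lem:rot}
The orbit of each $p\in\Sigma\setminus\cP$ contains a point $p'\in\Sigma$ such that $\partial_{\psi_1},\dots,\partial_{\psi_N}$ take values in $\cL$ on a neighbourhood of $p'$ in $\Sigma$.
\end{lemma}

\begin{proof}[Proof for $N\geq3$]
By (H), $W_{ij}\neq0$ whenever the axes $i$ and $j$ are not parallel. Suppose first that three axes, say $1,2,3$, are pairwise non-parallel at $p$. The vectors $\one_1+\one_2$, $\one_1+\one_3$, $\one_2+\one_3$ have the same span as $\one_1,\one_2,\one_3$. Every other axis fails to be parallel to at least one of these three. So the vectors $\one_i+\one_j$ with $W_{ij}\neq0$ span $\R^N$, at $p$ and near $p$. By \eqref{second}, we may take $p'=p$.

Otherwise the axes have exactly two directions, which divide the indices into two non-empty classes. Let $\chi\in\R^N$ equal $1$ on the first class and $-1$ on the second. The vectors $\one_i+\one_j$ with $i,j$ in different classes span $\chi^\perp$. By \eqref{second}, the $\psi$-components of the $R_{ij}(p)$ therefore span the hyperplane
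\[
E=\{v\in\R^N:\chi\cdot Sv=0\}.
\]
Let $E'$ be the plane of vectors that are constant on each class. Since $\dim E\geq2$, the inclusion $E\subset E'$ would give $E=E'\ni\chi$, which contradicts $\chi\cdot S\chi>0$. Hence some $R_{ij}(p)$ turns two axes of the same class at different rates. For short times its flow stays in $\Sigma$ and in the orbit of $p$, splits that class, and keeps the two classes apart. This brings us to the first case.
\end{proof}

\begin{proof}[Proof for $N=2$]
Here \eqref{second} reads
\begin{equation}\label{R12}
R_{12}=\frac{\lambda\sin\delta}{4(1-\mu)}(\partial_{\psi_1}+\partial_{\psi_2})\quad\text{on }\Sigma,
\end{equation}
which does not change $\delta$. We show that $Z\coloneqq[X_1,[X_1,R_{12}]]$ does. Solving \eqref{torque} gives $\dot\delta=D_1u_1+D_2u_2$, with
\[
D_1=\lambda\sin\delta\;\frac{B_{21}(A_{11}-\mu A_{12})}{A_{11}A_{22}-\mu^2A_{12}A_{21}},\qquad D_2(\beta_1,\beta_2)=D_1(\beta_2,\beta_1).
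\]
By \eqref{SWAB}, $A_{ij}=4+A^{(2)}_{ij}+O(|\beta|^4)$ and $B_{21}=\nu\beta_1-\beta_2+B^{(3)}+O(|\beta|^5)$, where
\[
A^{(2)}_{ij}=-2\beta_i^2+\beta_i\beta_j+\Big(1-\frac3k\Big)\beta_j^2,\qquad
B^{(3)}=-\frac{(\beta_1-\beta_2)^3}6-\frac{3k}2\beta_1\beta_2^2+3k\Big(\frac56-k\Big)\beta_1^3 .
\]
Therefore
\begin{equation}\label{D1}
D_1=f\,\big[(\nu\beta_1-\beta_2)(1+q)+B^{(3)}\big]+O(|\beta|^5),
\end{equation}
with
\[
f\coloneqq\frac{\lambda\sin\delta}{4(1+\mu)},\qquad
q\coloneqq\frac{-A^{(2)}_{22}+\mu\big(A^{(2)}_{11}-A^{(2)}_{12}\big)+\mu^2A^{(2)}_{21}}{4(1-\mu^2)} .
\]

For a cubic form $\Gamma(\beta_1,\beta_2)$, let $\ell(\Gamma)$ be three times the coefficient of $\beta_2^3$ minus the coefficient of $\beta_1^2\beta_2$. Then
\[
\partial_1\big[\Gamma(\beta_2,\beta_1)\big]-\partial_2\big[\Gamma(\beta_1,\beta_2)\big]=\ell(\Gamma)\,(\beta_1^2-\beta_2^2).
\]
We have $\ell(B^{(3)})=\frac36-\frac12=0$. On the products of $\nu\beta_1-\beta_2$ with $\beta_1^2$, $\beta_1\beta_2$, $\beta_2^2$, the functional $\ell$ takes the values $1$, $-\nu$, $-3$. On the products of $\nu\beta_1-\beta_2$ with $-A^{(2)}_{22}$, $A^{(2)}_{11}-A^{(2)}_{12}$, $A^{(2)}_{21}$, it therefore takes the values
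\[
-\frac9k,\qquad-\frac3k(4-2k-k^2),\qquad-\frac3k(1-k)^2 .
\]
The linear part of \eqref{D1} contributes nothing to $\partial_1D_2-\partial_2D_1$. We conclude that
\begin{equation}\label{curl}
\partial_1D_2-\partial_2D_1=-\frac{3f\,\Pi}{4k(1-\mu^2)}(\beta_1^2-\beta_2^2)+O(|\beta|^4),
\end{equation}
where
\[
\Pi\coloneqq3+(4-2k-k^2)\mu+(1-k)^2\mu^2=(1+\mu)\big(3+(1-2k-k^2)\mu\big)+2k^2\mu^2 .
\]
Since $|\mu|<1$ and $|1-2k-k^2|<2$, we have $\Pi>0$.

It remains to relate \eqref{curl} to $Z$. For a field $Y$ without $\beta$-component, $[X_1,Y]=\partial_1Y+[V_1,Y]$. Thus, on $\Sigma$,
\begin{equation}\label{Z}
Z=\partial_1^2(\partial_1V_2-\partial_2V_1)+2[\partial_1V_1,\partial_1V_2]+[\partial_1V_1,\partial_1V_2-\partial_2V_1].
\end{equation}
The fields $\partial_iV_j|_\Sigma$ have only $\psi$-components. By \eqref{D1}, the derivative of $\delta$ along each of them is a constant multiple of $f$, and $f$ depends on $\psi$ only through $\delta$. Hence the two brackets in \eqref{Z} have no $\bz$-component and annihilate $\delta$. The first term has no $\bz$-component either, because the $\bz$-components of $V_j$ are even in $\beta$. So $Z|_\Sigma$ is a combination of $\partial_{\psi_1}$ and $\partial_{\psi_2}$, and by \eqref{curl}
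\[
\de\delta(Z)=-\frac{3f\,\Pi}{2k(1-\mu^2)}\neq0\quad\text{on }\Sigma\setminus\cP .
\]
Together with \eqref{R12}, this proves the lemma with $p'=p$.
\end{proof}

\subsection{Translations}
Once all rotations are available, analyticity lets us test for translations at any orientations we choose.

\begin{lemma}\label{lem:trans}
If $\partial_{\psi_1},\dots,\partial_{\psi_N}$ take values in $\cL$ near $p\in\Sigma$, then $\cL_p=T_p\Sigma$.
\end{lemma}

\begin{proof}
Let $\xi$ be a covector on $T_p\Sigma$ that annihilates $\cL_p$. It has the form $\xi=\sum_i\boldsymbol{\xi}_i\cdot\de\bz_i$, and we extend it with constant coefficients $\boldsymbol{\xi}_i\in\R^2$. Fix $j$, choose $m\neq j$, and put $Y\coloneqq[X_j,R_{mj}]|_\Sigma$.

The field $Y$ takes values in $\cL$. Near $p$, so do its iterated brackets with the $\partial_{\psi_i}$, which are its partial derivatives in $\psi$. With $\bz$ fixed at its value at $p$, the function $\psi\mapsto\xi(Y)$ thus vanishes to infinite order at $p$. It is analytic on the whole torus, because $S$ is invertible for every $\psi$. Hence it vanishes identically.

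We now compute this function. With $\zeta_i\coloneqq\boldsymbol{\xi}_i\cdot\bt_i$, formulae \eqref{fields} and \eqref{Flin} give
\[
\xi(V_j)=\frac{\rho_0}4\sum_{i,l}\zeta_i\,T_{il}W_{lj}\,\beta_i(\nu\beta_j-\beta_l)+O(|\beta|^4),
\]
and likewise for $V_m$. By \eqref{third}, $Y=\partial_j\partial_mV_j-\partial_j^2V_m$. Using the antisymmetry of $W$, we obtain
\begin{equation}\label{identity}
0=\frac4{\rho_0}\,\xi(Y)=\nu\,\zeta_m\sum_{l\neq j}T_{ml}W_{lj}-\zeta_j\,W_{mj}\,(T_{jm}+2T_{jj})\qquad\text{for all }\psi .
\end{equation}

Take $\psi_l=\vartheta$ for all $l\neq j$, and $\psi_j=\vartheta\pm\pi/2$. The matrix $S$ is the same for both signs, and $S_{lj}=0$ for $l\neq j$. So $T_{jm}=0$ and $T_{jj}=1/K_{jj}$. Moreover, $W_{lj}=\pm K_{lj}$ for $l\neq j$, and $\bt_j=\pm(-\sin\vartheta,\cos\vartheta)^\top$. The first term on the right of \eqref{identity} changes sign with $\pm$, while the second does not. Adding the two identities yields
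\[
\frac{K_{mj}}{K_{jj}}\;\boldsymbol{\xi}_j\cdot(-\sin\vartheta,\cos\vartheta)^\top=0\qquad\text{for every }\vartheta .
\]
Hence $\boldsymbol{\xi}_j=\mathbf{0}$. As $j$ was arbitrary, $\xi=0$.
\end{proof}

\subsection{The reachable sets}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\cP$ we have $W=0$, and so $F=0$ for every shape. A curve in $\cP$ with $\dot\beta=u$ and constant $(\psi,\bz)$ therefore solves \eqref{system}. Uniqueness of solutions, forward and backward in time, proves (i).

Let $p\in\cM\setminus\cP$. Its orbit meets $\Sigma$, and by (i) it avoids $\cP$. By Lemmas~\ref{lem:rot} and~\ref{lem:trans}, it contains a point $p'$ with $\dim\Lie_{p'}=4N$. By the orbit theorem, $\dim\Lie_p=4N$. The Chow--Rashevskii theorem on the manifold $\mathcal{U}$ gives the trajectories in (ii), and their duration can be adjusted by rescaling the controls.

By (ii), the orbits in $\cM\setminus\cP$ are open, so each connected component of $\Sigma\setminus\cP$ lies in one orbit. Every orbit in $\cM\setminus\cP$ meets such a component. The set $\Sigma\setminus\cP$ is the product of the connected set $\cD$ with the complement of finitely many disjoint smooth circles in the $N$-torus. For $N\geq3$ the circles have codimension at least two, so this set is connected. For $N=2$ it has the two components $\{\sin\delta>0\}$ and $\{\sin\delta<0\}$, and by (i) no trajectory joins them. This proves (iii).
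\end{proof}

The freedom to choose $\mathcal{U}$ matters because \eqref{force} is physically justified only for nearly straight, nearly aligned scallops lying side by side without contact. Cover a continuous path in $\cM\setminus\cP$ with small balls and apply (ii) in each. This shows that the path can be followed with arbitrary uniform accuracy and exact endpoints. For example, a straight standard pair with an arbitrarily small non-zero angle between its axes can be carried along any rigid motion of the plane. During the manoeuvre the bendings, and the changes in relative position and orientation, can be kept as small as we wish.

\section{Displacement and optimal strokes}\label{sec:strokes}
In this section we consider the standard pair, with $0<k<1$. Let $\beta(t)=\eps\gamma(t)$, where $\gamma$ is a closed piecewise $C^1$ curve in $\cQ\coloneqq[-1,1]^2$. Initial values carry a superscript $\circ$, and $\Delta$ denotes the change over one stroke. We take $\delta^\circ\in(-\pi,\pi)$ and now write $\mu=\lambda\cos\delta^\circ$. Let $\iota_\gamma(b)$ be the winding number of $\gamma$ about $b\in\cQ$, and put
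\[
I_0\coloneqq\int_\cQ\iota_\gamma(b)\,\de b,\qquad I_i\coloneqq\int_\cQ b_i\,\iota_\gamma(b)\,\de b\quad(i=1,2),\qquad C\coloneqq\frac{\lambda\sin\delta^\circ}{4(1-\mu^2)} .
\]
Expressing a displacement as an integral over the region enclosed by the stroke goes back to \cite{SW}. For the design of strokes from the sign of the integrand, see \cite{HC}. The constants in the error terms below depend only on $\lambda$, $k$, and a bound on the length of $\gamma$.

The matrix $F$ is $\sin\delta$ times an analytic function of $(\beta,\delta)$ that is odd in $\beta$. Gronwall's lemma gives $\sin\delta(t)=O(|\sin\delta^\circ|)$, and then $\psi(t)-\psi^\circ=O(\eps^2|\sin\delta^\circ|)$. Along the stroke we may therefore replace $F$ by its linear part \eqref{Flin} at $\delta^\circ$, with an error $O(\eps^3|\sin\delta^\circ|)$. This replaces $\de\psi_1$ and $\de\psi_2$ by the forms
\begin{align*}
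\eta_1&=C\big[\mu(\nu\beta_1-\beta_2)\,\de\beta_1-(\nu\beta_2-\beta_1)\,\de\beta_2\big],\\
\eta_2&=C\big[(\nu\beta_1-\beta_2)\,\de\beta_1-\mu(\nu\beta_2-\beta_1)\,\de\beta_2\big],
\end{align*}
which satisfy
\[
\de\eta_i=C(1+\mu)\,\de\beta_1\wedge\de\beta_2,\qquad
\de(\beta_i\eta_i)=C\big((2+\mu)\beta_i-\nu\beta_{3-i}\big)\,\de\beta_1\wedge\de\beta_2 .
\]
In \eqref{system} we also have $\rho(\beta_i)\bt_i=\rho_0\beta_i\bt_i^\circ+O(\eps^3)$, and \eqref{centre} gives $\Delta\bx_i=\Delta\bz_i-w(\beta_i^\circ)\Delta\bn_i$. Green's formula now yields
\begin{equation}\label{displ}
\begin{aligned}
\Delta\psi_i&=C(1+\mu)I_0\,\eps^2+O(\eps^4|\sin\delta^\circ|),\\
\Delta\bz_i&=C\rho_0\big((2+\mu)I_i-\nu I_{3-i}\big)\,\eps^3\,\bt_i^\circ+O(\eps^5|\sin\delta^\circ|),\\
\Delta\bx_i&=\Delta\bz_i+\tfrac12\eps\gamma_i^\circ\,\Delta\psi_i\,\bt_i^\circ+O(\eps^5|\sin\delta^\circ|).
\end{aligned}
\end{equation}

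Following \cite{ZMB}, we measure the progress of the pair at the midpoint $\bx_m\coloneqq(\bx_1+\bx_2)/2$. Let $\bt_m^\circ$ be the unit vector along $\bt_1^\circ+\bt_2^\circ$. From \eqref{displ}, the longitudinal displacement is
\begin{equation}\label{mid}
\Delta\bx_m\cdot\bt_m^\circ=\frac{\lambda\sin\delta^\circ\cos(\delta^\circ/2)}{16(1-\mu)}\,\mathcal{J}(\gamma)\,\eps^3+O(\eps^5|\sin\delta^\circ|),\qquad\mathcal{J}(\gamma)\coloneqq\int_\cQ\iota_\gamma\,g\,\de b,
\end{equation}
where
\[
g(b)\coloneqq\kappa\,(b_1+b_2)+\gamma_1^\circ+\gamma_2^\circ,\qquad\kappa\coloneqq\frac{(1-k)(1+\mu-3k)}{k(1+\mu)} .
\]

Repeating a stroke multiplies $\mathcal{J}$, so we compare strokes with $|\iota_\gamma|\leq1$ almost everywhere. For these, $|\mathcal{J}(\gamma)|\leq\int_\cQ|g|\,\de b$. If $g\not\equiv0$, equality holds exactly when $\iota_\gamma$ or $-\iota_\gamma$ equals $\operatorname{sign}g$ almost everywhere in $\cQ$. This is achieved by running in opposite senses around the convex polygons $\cQ\cap\{g>0\}$ and $\cQ\cap\{g<0\}$, one of which may be empty, and joining them to $\gamma^\circ$ by segments travelled in both directions. It is not achieved by a harmonic stroke, since an ellipse cannot fill $\cQ$. We have obtained the following result.

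\begin{theorem}[Optimal strokes]\label{thm:opt}
For the standard pair with $0<k<1$, fix $\gamma^\circ\in\cQ$ and $0<|\delta^\circ|<\pi$. Among closed piecewise $C^1$ strokes in $\cQ$ that start at $\gamma^\circ$ and satisfy $|\iota_\gamma|\leq1$, the coefficient $\mathcal{J}$ of the leading term in \eqref{mid} satisfies $\max|\mathcal{J}|=\int_\cQ|g|\,\de b$. The maximum is attained by a polygonal stroke. Unless $g\equiv0$, no harmonic stroke attains it. \qed
\end{theorem}

For a pair that starts straight, the maximum is $8|\kappa|/3$. An optimal stroke runs in opposite senses around the two triangles cut from $\cQ$ by the line $b_1+b_2=0$. It has $I_0=0$, so it produces no rotation at order $\eps^2$.

We turn to the strokes simulated in \cite{ZMB}, namely
\begin{equation}\label{harm}
\sigma_i(t)=\pi+\eps\cos\big(\omega t+(i-1)\phi\big),\qquad\theta_1^\circ=\theta_2^\circ=\theta^\circ .
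\end{equation}
Here $\gamma_i(t)=-\frac12\cos(\omega t+(i-1)\phi)$, so that
\[
I_0=-\frac\pi4\sin\phi,\qquad I_1=I_2=0,\qquad\gamma_1^\circ+\gamma_2^\circ=-\cos^2\frac\phi2,\qquad\delta^\circ=\beta_1^\circ-\beta_2^\circ=-\eps\sin^2\frac\phi2 .
\]
The first links are parallel at the start, but the axes are not, unless $\phi\in2\pi\mathbb{Z}$. By Theorem~\ref{thm:main}, this misalignment is necessary for the net motion found in \cite{ZMB}. The errors in \eqref{displ} are uniform in $\delta^\circ$, so we may substitute these values, which proves the next statement.

\begin{theorem}[Harmonic strokes]\label{thm:phase}
For the standard pair with $0<k<1$, one period of \eqref{harm} gives, uniformly in $\phi$ as $\eps\to0$,
\begin{equation}\label{cube}
\Delta\bx_m=-\frac{\pi\lambda L}{256(1-\lambda)}\,\eps^4\sin^3\phi\begin{pmatrix}\cos\theta^\circ\\ \sin\theta^\circ\end{pmatrix}+O(\eps^5),\qquad\Delta\bz_i=O(\eps^6).
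\end{equation}
\end{theorem}

At leading order, the best phase within this family is $\pi/2$ modulo $\pi$, in agreement with \cite{ZMB}. The leading term does not depend on $k$: at this order the centres stay fixed and the hinges turn about them. Theorem~\ref{thm:opt} improves on this best harmonic stroke. Rescaled to fit $\cQ$, it is the unit circle starting at $(-1,0)$ and has $|\mathcal{J}|=\pi$, whereas $\int_\cQ|g|\,\de b\geq|\int_\cQ g\,\de b|=4$. With the same amplitude and initial configuration, the optimal stroke thus gains a factor of at least $4/\pi$ at leading order.

\section{Numerical comparison}\label{sec:num}
The simulation reported in \cite{ZMB} gives an independent check of \eqref{cube}. It uses $\eps=0.1$, $k=1/2$, $h/L=0.1$, and $a/L=0.025$, so that $\lambda\approx0.6242$. At $\phi=\pi/2$ the simulated displacement is $2.0318\cdot10^{-6}$, and the analytical estimate given there is $1.7233\cdot10^{-6}$. We read both numbers in units of $L$, since this is the normalization in which the formula of \cite{ZMB} returns the second one. The leading term of \eqref{cube} is $2.038\cdot10^{-6}$. The relative discrepancy from the simulation therefore drops from about $15\%$ to about $0.3\%$.

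The estimate of \cite{ZMB}, which is proportional to $\sin^2\phi$, corresponds to replacing $g$ in \eqref{mid} by $g(\gamma^\circ)$. This is appropriate for loops much smaller than $\eps$. The stroke \eqref{harm} has size $\eps$, so the variation of $g$ across it contributes at leading order.

\section{Dependence on the parameters}\label{sec:par}

\subsection{The limit cases}
For the standard pair, Theorem~\ref{thm:main} shows that the sets reachable from non-parallel configurations are the same for all $\lambda,k\in(0,1)$. The values $\lambda=0$, $\lambda=1$, and $k=1$ must be excluded. If $\lambda=0$, then $W=0$ and no stroke produces net motion. If $\lambda=1$, the matrix $\Lambda$ is singular. Even after the factor $1/(1-\lambda^2)$ is cleared, as in \cite{ZMB}, the two force equations are opposite to each other, so the range of $\lambda$ in Theorem~\ref{thm:inv} is sharp. If $k=1$, then $P=Q=1$ and $\rho\equiv0$, so the centres never move.

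\subsection{Distance-dependent couplings}
For $N=2$, the law \eqref{loglaw} with $h_{12}=|\by_1-\by_2|$ satisfies the conditions on $\Lambda$ in (H) on the whole range $a<h_{12}<L$. For general $N$, suppose first that $\lambda_{ij}=\lambda\in(0,1)$ for all $i\neq j$. Then $\Lambda$ is positive definite and
\[
K_{ij}=-\frac{\lambda}{(1-\lambda)(1+(N-1)\lambda)}\neq0\qquad(i\neq j).
\]
Both properties persist under small perturbations. Now fix $N$ and $\lambda=\ln(h/L)/\ln(a/L)$, and let the distances $h_{ij}=|\by_i-\by_j|$ stay between two fixed positive multiples of $h$. Then \eqref{loglaw} gives $\lambda_{ij}=\lambda+O(1/\ln(L/a))$. For sufficiently slender scallops with $0<k<1$, assumption (H) therefore holds on every connected open set of such positions.

\section{Conclusions}
In the coupled resistive-force model, under assumption (H) and among configurations that can be straightened, parallelism of all the axes is the only obstruction to local controllability. Away from it, $N$ hinges control all $4N$ variables. A pair retains one discrete invariant, the sign of $\sin(\psi_2-\psi_1)$, and a third scallop removes it. For the pair of \cite{ZMB}, the reduced equations also give the leading-order displacement of any small stroke, and the strokes of winding number at most one that maximize its longitudinal component.

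These results concern the model \eqref{force} and not the full Stokes equations. In particular, our proof of the exact obstruction at parallel axes uses the fact that the coupling does not vary along the links. We have not treated couplings that do vary along the links, nor arrays in which some of the coefficients $K_{ij}$ vanish.

\end{document}
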